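\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cond}{\operatorname{cond}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact local convergence bounds for inexact Gauss-Newton like methods under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inexact Gauss-Newton like methods for injective-overdetermined systems, with zero or nonzero residual, under a condition that contains the majorant and center-majorant conditions. We obtain a one-step error bound and a convergence radius by reducing the problem to the complex plane. Under a scaling hypothesis, which holds in the Lipschitz, H\"older and Smale cases, both are best possible for every choice of the parameters of the method. The previously known zero-residual bound turns out to be exact on only one hyperplane of parameters, and the previously known radius can be too small by an arbitrarily large factor.
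\end{abstract}

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be real or complex Hilbert spaces, let $\Omega\subseteq\X$ be open and let $F:\Omega\to\Y$ be continuously differentiable. We are interested in the system
\begin{equation}\label{eq:p}
F(x)=0,
\end{equation}
understood in the least-squares sense: we look for $x_*$ with $F'(x_*)^*F(x_*)=0$. The zero-residual case is the one in which $F(x_*)=0$.

In practice, the normal equations of the Gauss-Newton method are neither formed nor solved exactly. The inexact Gauss-Newton like methods \cite{FGO,G}, which go back to \cite{DES,Mor}, allow both kinds of error. They generate
\begin{equation}\label{eq:m1}
x_{k+1}=x_k+S_k,\qquad B_kS_k=-F'(x_k)^*F(x_k)+r_k,\qquad k=0,1,\ldots,
\end{equation}
where the invertible operators $B_k$, $P_k$, the residuals $r_k$ and the forcing terms $\theta_k\ge0$ are subject only to
\begin{gather}
\|B_k^{-1}F'(x_k)^*F'(x_k)\|\le\omega_1,\qquad \|B_k^{-1}F'(x_k)^*F'(x_k)-I\|\le\omega_2,\label{eq:m2}\\
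\|P_kr_k\|\le\theta_k\|P_kF'(x_k)^*F(x_k)\|,\qquad \theta_k\cond(P_kF'(x_k)^*F'(x_k))\le\vartheta.\label{eq:m3}
\end{gather}
A step satisfying \eqref{eq:m1}--\eqref{eq:m3} will be called \emph{admissible}.

Our starting point is Theorem~2 of Gon\c calves \cite{G}. It assumes that $F(x_*)=0$, that $F'(x_*)$ is injective, that $\omega_1\vartheta+\omega_2<1$ and that
\begin{equation}\label{eq:maj}
\|F'(x_*)^\dagger\|\,\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|),\qquad \tau\in[0,1],
\end{equation}
on a ball $B(x_*,\kappa)$, where $f(0)=0$, $f'(0)=-1$ and $f'$ is continuous and strictly increasing. It is shown there that a step taken at distance $t$ from $x_*$ multiplies the error by at most
\begin{equation}\label{eq:qhat}
\hat q(t):=\omega_1\vartheta+\omega_2+(1+\vartheta)\omega_1\left[\frac{f(t)}{tf'(t)}-1\right].
\end{equation}
Convergence follows on the ball of radius $\min\{\kappa,\hat\rho\}$, where $(0,\hat\rho)$ is the largest interval on which $f'<0$ and $\hat q<1$. Nonzero residuals were treated in \cite{FGO} for convex $f'$. Later work on this and related methods enlarged the radius by estimating $\|F'(x)^\dagger\|$ with a separate center-majorant function, and by imposing \eqref{eq:maj} on a restricted domain; see \cite{AAM,AG15,AG17}. For the exact Newton and Gauss-Newton methods, scalar examples show that $\hat\rho$ is optimal under \eqref{eq:maj}; see \cite{F,G2,W}. To our knowledge, the optimal bounds for the whole family \eqref{eq:m1}--\eqref{eq:m3} have not been determined.

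We determine them here. We replace the right-hand side of \eqref{eq:maj} by a function of two variables, which can also carry a center condition, and we allow a nonzero residual. We then obtain a contraction factor $q(t)$ and a radius $\rho$. Under a scaling hypothesis, we prove that $q(t)$ is the exact worst case for every $t$ and that no number larger than $\rho$ can be used in the convergence theorem. There are three main consequences.
\begin{itemize}
\item Under the hypotheses of \cite{G}, $q(t)<\hat q(t)$ for every $t$, unless $\omega_1=1+\omega_2$. For damped methods with Lipschitz derivative, the optimal radius has order $\sqrt{1-\vartheta}$ as $\vartheta\to1$, whereas $\hat\rho$ has order $1-\vartheta$.
\item For a nonzero residual, the bound of \cite{FGO} is strictly improved for all parameters, and larger residuals are allowed.
\item The center-majorant radii are not optimal, even for Newton's method. With Lipschitz constant $K$ and center constant $K_0<K$, the radius $2/(2K_0+K)$ improves to the optimal value $2(K+K_0)/[K_0(5K+K_0)]$.
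\end{itemize}
The key step is to associate with the operator-valued path $\tau\mapsto F'(x_*+\tau(x-x_*))$ a single complex-valued path that obeys the same majorant and controls the Gauss-Newton error in the direction in which it occurs. Encoding lengths and angles by complex numbers is the idea behind the scaled relative graphs of Ryu, Hannah and Yin \cite{RHY}, and Lemma~\ref{lem:plane} is a variant of their composition rule. Worst-case analyses of Newton steps in other settings, by semidefinite programming, optimal control or interpolation, can be found in \cite{KGT,H,RBHG}.

Section~\ref{sec:not} fixes the notation. The main theorem is stated in Section~\ref{sec:main}. Section~\ref{sec:pre} contains the preliminary results, and Sections~\ref{sec:seq} and~\ref{sec:opt} prove convergence and optimality. Special cases are worked out in Section~\ref{sec:spec}, and Section~\ref{sec:fin} discusses the scope of the results.

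\subsection{Notation and auxiliary results}\label{sec:not}
The open ball with center $x$ and radius $t$ is $B(x,t)$. For a bounded injective operator $A$ with closed image, $A^\dagger:=(A^*A)^{-1}A^*$, so that $AA^\dagger$ is the orthogonal projection onto the image. For invertible $A$, $\cond(A):=\|A\|\|A^{-1}\|$. A complex Hilbert space is regarded as a real one, with the real part of its inner product; this changes neither norms nor adjoints. We identify $\R^2$ with $\C$, and derivatives of maps on $\C$ are real derivatives.

Throughout, $\vartheta\ge0$, $0\le\omega_2<1$ and $\omega_1\ge1-\omega_2$. Without the last inequality no operator satisfies \eqref{eq:m2}. Set $\bar\omega:=\min\{\omega_1,1+\omega_2\}$,
\[
\cM:=\{m\in\C:\ |m|\le\omega_1,\ |1-m|\le\omega_2\},\qquad
H(z):=\max_{m\in\cM}\big\{|1-m+mz|+\vartheta|m||1-z|\big\}.
\]
The function $H:\C\to\R$ is convex and $H(\bar z)=H(z)$. On the circle $|1-m|=\omega_2$, the modulus $|m|$ takes every value in $[1-\omega_2,1+\omega_2]$. Hence
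\begin{equation}\label{eq:H}
H(0)=\bar\omega\vartheta+\omega_2,\qquad H(z)\le H(0)+(1+\vartheta)\bar\omega|z|.
\end{equation}
For a unit vector $e$ and any vector $n$, write
\[
[n]_e:=\langle n,e\rangle+i\,\|n-\langle n,e\rangle e\|\in\C .
\]

\begin{lemma}\label{lem:plane}
Let $M:\X\to\X$ be linear with $\|M\|\le\omega_1$ and $\|I-M\|\le\omega_2$. If $\|e\|=1$ and $\|d\|\le\vartheta\|e-n\|$, then
$\|e-M(e-n)+Md\|\le H([n]_e)$.
\end{lemma}
\begin{proof}
Let $v$ be a unit vector and put $z=[n]_e$, $u=e-n$. Write $u=u_1e+u_2e'$ and $M^*v=m_1v+m_2v'$, where $u_2,m_2\ge0$ and each of $e'\perp e$, $v'\perp v$ is a unit vector or zero. Then $u_1+iu_2=1-\bar z$. Moreover, $m:=m_1+im_2\in\cM$, because $|m|=\|M^*v\|$ and $|1-m|=\|v-M^*v\|$. We have $\langle e-Mu,v\rangle=\operatorname{tr}(C^TT)$, where
\[
C=\begin{pmatrix}1-u_1m_1&-u_1m_2\\-u_2m_1&-u_2m_2\end{pmatrix},\qquad
T=\begin{pmatrix}\langle e,v\rangle&\langle e,v'\rangle\\ \langle e',v\rangle&\langle e',v'\rangle\end{pmatrix}.
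\]
Since $\|T\|\le1$, this trace is at most the sum of the singular values of $C$. The square of that sum is
\[
\operatorname{tr}(C^TC)+2|\det C|=1-2u_1m_1+\|u\|^2|m|^2+2u_2m_2=|1-m(1-\bar z)|^2.
\]
Also, $\langle Md,v\rangle\le|m|\|d\|\le\vartheta|m||1-\bar z|$. Therefore $\langle e-Mu+Md,v\rangle\le H(\bar z)=H(z)$ for every unit vector $v$.
\end{proof}

\section{Local analysis for inexact Gauss-Newton like methods}\label{sec:main}
We first describe the scalar quantities that enter the theorem. Let $0<R\le\infty$ and $c\ge0$. A \emph{majorant} is a continuous function $w(s,t)\ge0$, defined for $0\le s\le t<R$, such that
\begin{itemize}
\item[{\bf h1)}] $w(0,0)=0$;
\item[{\bf h2)}] $w(s,t)$ is nondecreasing in $t$.
\end{itemize}
Let $\nu:=\sup\{t\in[0,R):w(0,t)<1\}$, which is positive. For $t\in(0,\nu)$, let $\cA_t$ be the set of continuous paths $a:[0,1]\to\C$ with
\begin{equation}\label{eq:At}
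a(1)=1,\qquad |a(\tau)-a(\sigma)|\le|a(0)|\,w(\sigma t,\tau t),\quad 0\le\sigma\le\tau\le1 .
\end{equation}
For $a\in\cA_t$ and $\zeta\in\C$ with $|\zeta|=1$, define
\begin{gather}
N(a):=\int_0^1(1-a(\tau))\,d\tau,\qquad \Lambda_t(a,\zeta):=\re\big(\zeta N(a)\big)+\frac ct\,|\im a(0)|,\notag\\
\lambda_t(\zeta):=\sup_{a\in\cA_t}\Lambda_t(a,\zeta),\qquad q(t):=\sup_{|\zeta|=1}H\big(\lambda_t(\zeta)\zeta\big).\label{eq:q}
\end{gather}
The number $\lambda_t(\zeta)$ will bound the relative error of an exact Gauss-Newton step when that error makes the angle $|\arg\zeta|$ with $x-x_*$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\X$, $\Y$ be Hilbert spaces, $\Omega\subseteq\X$ an open set and $F:\Omega\to\Y$ continuously differentiable. Let $x_*\in\Omega$ be such that $F'(x_*)^*F(x_*)=0$ and $F'(x_*)$ is injective with closed image. Put $\beta:=\|F'(x_*)^\dagger\|$ and $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Suppose that $\beta\|F(x_*)\|\le c$ and that, for a majorant $w$,
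\begin{equation}\label{eq:hyp}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le w(\tau\|x-x_*\|,\|x-x_*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$. Suppose also that
\[
\alpha:=\limsup_{t\downarrow0}\frac{c\,w(0,t)}{t}<\infty,\qquad q(0):=\max_{|z|\le\alpha}H(z)<1 .
\]
Then
\[
\rho:=\sup\Big\{t\in(0,\nu):\sup_{0<s\le t}q(s)<1\Big\},\qquad \bar r:=\min\{\kappa,\rho\}
\]
are positive, and the following holds.
\begin{itemize}
\item[(i)] For $x_0\in B(x_*,\bar r)$ and any choice of admissible steps, $\{x_k\}$ is well defined, stays in $B(x_*,\bar r)$ and converges to $x_*$. The sequence $t_0=\|x_0-x_*\|$, $t_{k+1}=\sup_{0\le s\le t_k}sq(s)$ decreases to $0$ at least geometrically, and
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le q(\|x_k-x_*\|)\,\|x_k-x_*\|,\qquad \|x_k-x_*\|\le t_k,\qquad k=0,1,\ldots.
\end{equation}
If no iterate equals $x_*$, then $\limsup_{k}\|x_{k+1}-x_*\|/\|x_k-x_*\|\le q(0)$.
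\end{itemize}
Assume in addition that, for some $0<p\le1$, with $p=1$ if $c>0$,
\begin{itemize}
\item[{\bf h3)}] $w(\tau s,\tau t)\le\tau^p\,w(s,t)$ for all $\tau\in[0,1]$ and $0\le s\le t<R$.
\end{itemize}
Then $q$ and $\rho$ are best possible for the given $w,c,\vartheta,\omega_1,\omega_2$, in the following sense.
\begin{itemize}
\item[(ii)] For every $t\in(0,\nu)$, $tq(t)$ is the supremum of $\|x_1-x_*\|$ over all $F:\R^2\to\R^3$ satisfying the hypotheses, all $x_0$ with $\|x_0-x_*\|=t$ and all admissible steps.
\item[(iii)] For every $\kappa_1\in(\rho,\nu)$ there are a function $F$ satisfying the hypotheses on $\Omega=B(x_*,\kappa_1)\subset\R^2$, a point $x_0\in\Omega$ and an admissible step with $\|x_1-x_*\|>\kappa_1$. Thus, if $\rho<\nu$, statement (i) fails when $\rho$ is replaced by any larger number.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:w}
Condition \eqref{eq:maj} is the case $w(s,t)=f'(t)-f'(s)$. Then {\bf h3} holds with $p=1$ whenever $f'$ is convex, as in the Lipschitz and Smale cases. It also holds for $w(s,t)=\int_s^tL(u)\,du$ with $u^{1-p}L(u)$ nondecreasing, which includes the H\"older case. If a center condition $\beta\|F'(x)-F'(x_*)\|\le f_0'(\|x-x_*\|)+1$ is available as well, we may take
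\[
w(s,t)=\min\{f'(t)-f'(s),\ f_0'(t)+f_0'(s)+2\}.
\]
With this $w$, \eqref{eq:hyp} is equivalent to the two conditions together. So, under {\bf h3}, no analysis based on these conditions can give a smaller factor than $q$. Restricted domains are covered by shrinking $\Omega$ to $B(x_*,\bar r)$.
\end{remark}

\begin{remark}
For $c=0$, the condition $q(0)<1$ reads $\bar\omega\vartheta+\omega_2<1$. In the setting of \cite{G}, Proposition~\ref{pr:bound} gives $q\le\hat q$, so the error bounds of \cite[Theorem~2]{G} follow from \eqref{eq:rate}. The restriction $\omega_2<\omega_1$ made there is not needed.
\end{remark}

\begin{remark}
For $c>0$, Theorem~7 of \cite{FGO} requires, in our notation, a convex $f'$ and $\omega_1\vartheta+\omega_2+\sqrt2(1+\vartheta)\omega_1\alpha<1$. By \eqref{eq:H}, the same inequality without $\sqrt2$ already implies $q(0)<1$. The contraction factor of \cite{FGO} is the right-hand side of \eqref{eq:explicit} below, with $\omega_1$ in place of $\bar\omega$ and with $\sqrt2/(1-g)$ in place of $1/(1-g^2)$. It is therefore strictly larger than $q(t)$.
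\end{remark}

In the rest of this section the hypotheses of Theorem~\ref{th:main} are in force, but {\bf h3} is used only where it is mentioned.

\subsection{Preliminary results}\label{sec:pre}
We study the scalar quantities first and then relate them to $F$.

\subsubsection{The scalar function and the scalar sequence}
\begin{proposition}\label{pr:bound}
Let $t\in(0,\nu)$, $g:=w(0,t)$ and $\eta(t):=(1-g)^{-1}\int_0^1w(\tau t,t)\,d\tau$. For $|\zeta|=1$,
\begin{gather}
0\le\lambda_t(\zeta)\le\eta(t)+\frac{cg}{t(1-g^2)},\label{eq:lam}\\
H(\ell\zeta)\le q(t)\qquad\text{whenever }0\le\ell\le\lambda_t(\zeta).\label{eq:star}
\end{gather}
Moreover, $\limsup_{t\downarrow0}q(t)\le q(0)$ and
\begin{equation}\label{eq:explicit}
q(t)\le\bar\omega\vartheta+\omega_2+(1+\vartheta)\bar\omega\Big[\eta(t)+\frac{cg}{t(1-g^2)}\Big].
\end{equation}
\end{proposition}
\begin{proof}
The path $a\equiv1$ gives $\lambda_t(\zeta)\ge0$. If $a\in\cA_t$, then $|1-a(0)|\le g|a(0)|$. This means that $a(0)$ lies in the closed disc with center $1/(1-g^2)$ and radius $g/(1-g^2)$. Hence $0<|a(0)|\le1/(1-g)$ and $|\im a(0)|\le g/(1-g^2)$. By \eqref{eq:At}, $|N(a)|\le\eta(t)$, and \eqref{eq:lam} follows.

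The point $\ell\zeta$ lies on the segment from $-\lambda_t(-\zeta)\zeta$ to $\lambda_t(\zeta)\zeta$, so convexity of $H$ gives \eqref{eq:star}. The last two statements follow from \eqref{eq:lam}, \eqref{eq:H} and the continuity of $H$, since $g\to0$ and $\eta(t)\to0$ as $t\downarrow0$.
\end{proof}

\begin{corollary}\label{cor:tk}
The numbers $\rho$ and $\bar r$ are positive. If $t_0<\bar r$, then $\bar q:=\sup_{0\le s\le t_0}q(s)<1$ and $t_{k+1}\le\bar q\,t_k$ for all $k$.
\end{corollary}
\begin{proof}
We have $\kappa>0$ because $\Omega$ is open, and $\rho>0$ because $\limsup_{t\downarrow0}q(t)<1$. The rest follows from the definition of $\rho$ and induction.
\end{proof}

\begin{proposition}\label{pr:mono}
If {\bf h3} holds, then $q$ is nondecreasing on $(0,\nu)$ and $q>1$ on $(\rho,\nu)$.
\end{proposition}
\begin{proof}
Let $0<t<t'<\nu$ and $\gamma:=(t'/t)^p>1$. Then
\[
\gamma\,w(\sigma t,\tau t)\le w(\sigma t',\tau t'),\qquad \gamma c/t'=c/t.
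\]
Since $\lambda_t(\bar\zeta)=\lambda_t(\zeta)$, it suffices to consider $\zeta=e^{i\phi}$ with $0\le\phi\le\pi$. For $a=u+ih\in\cA_t$, with $u,h$ real,
\[
\Lambda_t(a,\zeta)=\cos\phi\int_0^1(1-u)\,d\tau+\sin\phi\int_0^1h\,d\tau+\frac ct|h(0)| .
\]
Replacing $h$ by $|h|$ keeps $a$ in $\cA_t$ and does not decrease $\Lambda_t$, so we may assume $h\ge0$. For real $k\ge1$, put $a^{(k)}:=1+k(u-1)+ik\gamma h$. Its increments are at most $k\gamma$ times those of $a$ in modulus. Hence
\begin{equation}\label{eq:scale}
|a^{(k)}(0)|\ge k|a(0)|\quad\Longrightarrow\quad a^{(k)}\in\cA_{t'}\ \text{ and }\ \Lambda_{t'}(a^{(k)},\zeta)\ge k\Lambda_t(a,\zeta).
\end{equation}
The premise holds for $k=1$. Thus $\lambda_t\le\lambda_{t'}$, and \eqref{eq:star} gives $q(t)\le q(t')$.

Now suppose that $\rho<t$. By monotonicity and the definition of $\rho$, $q(t)\ge1$. Choose $\zeta_j$ and $a_j\in\cA_t$ as above such that $\ell_j:=\Lambda_t(a_j,\zeta_j)\ge0$, $\ell_j\zeta_j\to z$ with $H(z)=q(t)$, and $a_j(0)\to a_\infty$. As $H(0)<1$, we have $z\ne0$. We claim that there is $k>1$ with $\lambda_{t'}(\zeta_j)\ge k\ell_j$ for all large $j$.

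If $\im a_\infty>0$, the premise of \eqref{eq:scale} with $k=1$ is a strict inequality in the limit $j\to\infty$. It therefore holds for some fixed $k>1$ and all large $j$, which proves the claim. If $\im a_\infty=0$, let $k_1:=2\gamma/(1+\gamma)\in(1,2)$ and $b_j:=1+k_1(a_j-1)$. Since $|a_j(0)-1|\le|a_j(0)|$,
\[
|b_j(0)|\ge(2-k_1)|a_j(0)|=k_1|a_j(0)|/\gamma,
\]
so $b_j\in\cA_{t'}$. Also $\Lambda_{t'}(b_j,\zeta_j)=k_1\ell_j+o(1)$ and $\ell_j\to|z|>0$. Hence the claim holds for any $k\in(1,k_1)$.

By the claim, \eqref{eq:star} and convexity,
\[
q(t')\ge H(kz)\ge H(z)+(k-1)\big(H(z)-H(0)\big)>1.\qedhere
\]
\end{proof}

\subsubsection{Relationship of the majorant with the nonlinear function}
The next lemma reduces the Gauss-Newton step to a complex path.

\begin{lemma}\label{lem:red}
Let $0<t:=\|x-x_*\|<\min\{\kappa,\nu\}$. Then $F'(x)^*F'(x)$ is invertible. Moreover, if
\[
e:=(x-x_*)/t,\qquad n:=e-F'(x)^\dagger F(x)/t,
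\]
then $[n]_e=\ell\zeta$ with $|\zeta|=1$ and $0\le\ell\le\lambda_t(\zeta)$.
\end{lemma}
\begin{proof}
Put $A(\tau):=\beta F'(x_*+\tau te)$ and $b:=\beta F(x_*)/t$. By hypothesis, for $v\in\X$ and $0\le\sigma\le\tau\le1$,
\[
\|A(0)v\|\ge\|v\|,\qquad \|A(\tau)-A(\sigma)\|\le w(\sigma t,\tau t),\qquad A(0)^*b=0,\qquad \|b\|\le c/t.
\]
Thus $\|A(1)v\|\ge(1-w(0,t))\|v\|$, which proves the first statement. Since $\beta F(x)/t=b+\int_0^1A(\tau)e\,d\tau$,
\begin{equation}\label{eq:n}
n=A(1)^\dagger\Big(\int_0^1[A(1)-A(\tau)]e\,d\tau-b\Big).
\end{equation}
We may assume that $n=\ell v$ with $\ell>0$ and $\|v\|=1$. Write $e=\cos\phi\,v+\sin\phi\,v'$, where $0\le\phi\le\pi$ and $v'\perp v$ is a unit vector or zero. Then $[n]_e=\ell\zeta$ with $\zeta=e^{i\phi}$. Let $y:=A(1)v/\|A(1)v\|$ and define
\begin{gather*}
u(\tau):=\langle A(\tau)v,y\rangle,\qquad h_1(\tau):=|\langle[A(1)-A(\tau)]v',y\rangle|,\qquad h_2(\tau):=\|A(\tau)v-u(\tau)y\|,\\
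h:=\max\{h_1,h_2\},\qquad \tilde a:=u+ih.
\end{gather*}
For $\sigma\le\tau$ and $\Delta:=A(\tau)-A(\sigma)$, we have
\begin{align*}
|u(\tau)-u(\sigma)|^2+|h_1(\tau)-h_1(\sigma)|^2&\le\langle v,\Delta^*y\rangle^2+\langle v',\Delta^*y\rangle^2\le\|\Delta\|^2,\\
|u(\tau)-u(\sigma)|^2+|h_2(\tau)-h_2(\sigma)|^2&\le\langle\Delta v,y\rangle^2+\|\Delta v-\langle\Delta v,y\rangle y\|^2\le\|\Delta\|^2 .
\end{align*}
As $|h(\tau)-h(\sigma)|\le\max_{j}|h_j(\tau)-h_j(\sigma)|$, it follows that $|\tilde a(\tau)-\tilde a(\sigma)|\le w(\sigma t,\tau t)$. Furthermore, $|\tilde a(0)|\ge\|A(0)v\|\ge1$ and $\tilde a(1)=\|A(1)v\|>0$. Hence $a:=\tilde a/\tilde a(1)\in\cA_t$.

The vector $y$ lies in the image of $A(1)$, so \eqref{eq:n} yields
\begin{equation}\label{eq:ell}
\ell\,\tilde a(1)=\langle A(1)n,y\rangle=\int_0^1\langle[A(1)-A(\tau)]e,y\rangle\,d\tau-\langle b,y\rangle .
\end{equation}
The integrand is at most
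\[
\cos\phi\,(u(1)-u(\tau))+\sin\phi\,h(\tau)=\re\big(\zeta[\tilde a(1)-\tilde a(\tau)]\big).
\]
Since $b$ is orthogonal to $y_0:=A(0)v/\|A(0)v\|$,
\[
|\langle b,y\rangle|\le\|b\|\sqrt{1-\langle y,y_0\rangle^2}=\|b\|\frac{h_2(0)}{\|A(0)v\|}\le\frac ct\,\im\tilde a(0).
\]
Dividing \eqref{eq:ell} by $\tilde a(1)$, we obtain $\ell\le\Lambda_t(a,\zeta)\le\lambda_t(\zeta)$.
\end{proof}

\begin{lemma}\label{lem:step}
If $t:=\|x-x_*\|<\min\{\kappa,\nu\}$ and $x_+$ is obtained from $x$ by an admissible step, then $\|x_+-x_*\|\le tq(t)$.
\end{lemma}
\begin{proof}
Let $B,P,r,\theta$ be the data of the step. If $t=0$, then \eqref{eq:m3} forces $r=0$, so $x_+=x_*$. Otherwise, take $e,n$ as in Lemma~\ref{lem:red} and put $G:=F'(x)^*F'(x)$, $M:=B^{-1}G$ and $d:=G^{-1}r/t$. Since $F'(x)^*F(x)=tG(e-n)$,
\[
(x_+-x_*)/t=e-M(e-n)+Md,
\]
and \eqref{eq:m3} gives
\[
\|d\|\le\|(PG)^{-1}\|\,\|Pr\|/t\le\theta\cond(PG)\|e-n\|\le\vartheta\|e-n\|.
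\]
Lemmas~\ref{lem:plane} and~\ref{lem:red}, together with \eqref{eq:star}, now yield $\|x_+-x_*\|/t\le H([n]_e)\le q(t)$.
\end{proof}

\subsection{Inexact Gauss-Newton like sequence}\label{sec:seq}
\begin{proposition}\label{pr:conv}
Statement (i) of Theorem~\ref{th:main} holds.
\end{proposition}
\begin{proof}
Suppose that $s:=\|x_k-x_*\|\le t_k$, as is the case for $k=0$. By Corollary~\ref{cor:tk}, $s\le t_0<\bar r$. So $x_k\in\Omega$, the operator $F'(x_k)^*F'(x_k)$ is invertible, and Lemma~\ref{lem:step} gives $\|x_{k+1}-x_*\|\le sq(s)\le t_{k+1}$. This proves \eqref{eq:rate} by induction. Convergence follows from Corollary~\ref{cor:tk}, and the asymptotic rate from Proposition~\ref{pr:bound}.
\end{proof}

\subsection{Optimality of the error bound and of the radius}\label{sec:opt}
We now reverse the two reductions, beginning with the one in Lemma~\ref{lem:plane}.

\begin{lemma}\label{lem:adm}
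Let $\X=\C$, $x_*=0$, and suppose that $F'(x)$ is injective and $F'(x)^\dagger F(x)=(1-n)x$ with $n\in\C$. For $m\in\cM$ and $|\xi|\le1$, the point
\[
x_+=\big[1-m(1+\vartheta\xi)(1-n)\big]x
\]
is reached by an admissible step. For suitable $m$ and $\xi$, $|x_+|=H(n)|x|$.
\end{lemma}
\begin{proof}
Let $G:=F'(x)^*F'(x)$ and note that $m\neq0$. Take $B(v):=G(v/m)$, $P:=G^{-1}$, $\theta:=\vartheta$ and $r:=-G(\vartheta\xi(1-n)x)$. Then $B^{-1}G$ is multiplication by $m$, and \eqref{eq:m1}--\eqref{eq:m3} hold. For the last statement, take a maximizer $m$ in the definition of $H(n)$, and choose $|\xi|=1$ so that $-\vartheta\xi m(1-n)$ and $1-m(1-n)$ lie on a common ray from $0$.
\end{proof}

Next we realize a path of $\cA_t$ by a function that satisfies \eqref{eq:hyp} on every ray from $x_*$.

\begin{lemma}\label{lem:real}
Assume {\bf h3}, and let $t\in(0,\nu)$, $a\in\cA_t$ and $|\zeta|=1$. There are functions $F:\C\to\C\times\R$ satisfying the hypotheses of Theorem~\ref{th:main} with $x_*=0$, for which $n:=1-F'(t)^\dagger F(t)/t$ is arbitrarily close to $\Lambda_t(a,\zeta)\bar\zeta$.
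\end{lemma}
\begin{proof}
\emph{Smoothing.} For $s\ge0$, put $\delta(s):=a(\min\{s/t,1\})/a(0)-1$. Then $\delta(0)=0$, and \eqref{eq:At} and {\bf h2} give $|\delta(s')-\delta(s)|\le w(s,s')$ for $0\le s\le s'<R$. Given $\varepsilon\in(0,1)$, take a smooth $\chi\ge0$ with integral $1$ and compact support in $(1-\varepsilon,1)$. Define
\[
\delta_\varepsilon(s):=(1-\varepsilon)\int_0^1\delta(\tau s)\chi(\tau)\,d\tau,\qquad
\psi(s):=-(1-\varepsilon)\int_0^1\delta(\tau s)\,\tau\chi'(\tau)\,d\tau .
\]
Both functions are continuous and vanish at $0$, and $\delta_\varepsilon\to\delta$ uniformly on $[0,t]$ as $\varepsilon\to0$. Differentiating $s\delta_\varepsilon(s)=(1-\varepsilon)\int_0^\infty\delta(u)\chi(u/s)\,du$, we find $(s\delta_\varepsilon(s))'=\psi(s)$ for $s>0$. By {\bf h3}, with $C:=\int_0^1|\chi'|$,
\begin{equation}\label{eq:inc}
|\delta_\varepsilon(s')-\delta_\varepsilon(s)|\le(1-\varepsilon)w(s,s'),\qquad |\psi(s')-\psi(s)|\le C\,w(s,s').
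\end{equation}

\emph{Extension to the plane.} Fix an integer $J\ge C/\varepsilon$ and define $Q:\C\to\C$ by
\[
Q(se^{i\varphi}):=\int_0^s\delta_\varepsilon(u)\,du+i\,\frac{\sin J\varphi}{J}\,s\delta_\varepsilon(s).
\]
For $s>0$ and real $\xi_1,\xi_2$,
\[
Q'(se^{i\varphi})\big[(\xi_1+i\xi_2)e^{i\varphi}\big]=\delta_\varepsilon(s)(\xi_1+i\xi_2\cos J\varphi)+i\,\xi_1\psi(s)\frac{\sin J\varphi}{J}.
\]
As $x\to0$, $Q(x)=o(|x|)$ and $Q'(x)\to0$. So $Q$ is continuously differentiable and $Q'(0)=0$. By \eqref{eq:inc},
\[
\|Q'(s'e^{i\varphi})-Q'(se^{i\varphi})\|\le(1-\varepsilon+C/J)\,w(s,s')\le w(s,s'),\qquad 0\le s\le s'<R.
\]
Moreover, $Q'(t)$ is multiplication by $\delta_\varepsilon(t)$.

\emph{The function $F$.} Choose $c_1\in\{c,-c\}$ with $c_1\im a(0)\ge0$. For $L\ge1$, let
\[
F(x):=\big(\re(\zeta x)+\zeta Q(x)+ic_1,\ L\im(\zeta x)\big).
\]
The singular values of $F'(0)$ are $1$ and $L$, so $\beta=1$ and \eqref{eq:hyp} holds. The vector $F(0)=(ic_1,0)$ has norm $c$ and is orthogonal to the image of $F'(0)$. Thus $F$ satisfies all the hypotheses.

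The number $n$ minimizes $\|F(t)/t+F'(t)(n-1)\|^2$. With $\zeta n=n_1+in_2$, this expression equals
\[
\big|(1+\delta_\varepsilon(t))n_1+i\delta_\varepsilon(t)n_2-E\big|^2+L^2n_2^2,\qquad
E:=\zeta\Big(\delta_\varepsilon(t)-\frac1t\int_0^t\delta_\varepsilon(u)\,du\Big)-\frac{ic_1}{t}.
\]
Comparison with $n=0$ gives $|n_2|\le|E|/L$. Since $|\delta_\varepsilon(t)|<1$, minimization in $n_1$ gives
\[
n_1=\re\frac{E-i\delta_\varepsilon(t)n_2}{1+\delta_\varepsilon(t)}.
\]
Let $L\to\infty$ and then $\varepsilon\to0$. We have $1+\delta(t)=1/a(0)$ and $\delta(t)-t^{-1}\int_0^t\delta=N(a)/a(0)$. Therefore
\[
\zeta n\to\re\big(\zeta N(a)-ic_1a(0)/t\big)=\Lambda_t(a,\zeta).\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:opt}
Under {\bf h3}, statements (ii) and (iii) of Theorem~\ref{th:main} hold.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:step}, the supremum in (ii) is at most $tq(t)$. By Lemmas~\ref{lem:adm} and~\ref{lem:real} with $x_0=t$, it is at least $tH(\Lambda_t(a,\zeta)\bar\zeta)=tH(\Lambda_t(a,\zeta)\zeta)$ for all $a$ and $\zeta$. Letting $\Lambda_t(a,\zeta)\to\lambda_t(\zeta)$ and taking the supremum over $\zeta$ proves (ii).

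For (iii), fix $t'\in(\rho,\kappa_1)$. Proposition~\ref{pr:mono} gives $q(t')>1$, and hence $tq(t)\ge tq(t')>\kappa_1$ for $t<\kappa_1$ close to $\kappa_1$. By (ii), there are $F$, $x_0$ and an admissible step with $\|x_0-x_*\|=t$ and $\|x_1-x_*\|>\kappa_1$. It remains to restrict $F$ to $B(x_*,\kappa_1)$.
\end{proof}

Corollary~\ref{cor:tk} and Propositions~\ref{pr:conv} and~\ref{pr:opt} together prove Theorem~\ref{th:main}.

\section{Special cases}\label{sec:spec}
We now evaluate $q$ and $\rho$ for particular majorants and compare them with the known bounds.

\subsection{Convergence result under the classical majorant condition}
Under \eqref{eq:maj}, the supremum over paths becomes a maximum over one complex variable. The next theorem does not require {\bf h3}.

\begin{theorem}\label{th:f}
In Theorem~\ref{th:main}, let $w(s,t)=f'(t)-f'(s)$, where $f:[0,R)\to\R$ is continuously differentiable, $f(0)=0$, $f'(0)=-1$ and $f'$ is strictly increasing. Then $\eta(t)=f(t)/(tf'(t))-1$ and
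\begin{equation}\label{eq:W}
\lambda_t(\zeta)=\max\Big\{\re W:\ W\in\C,\ \ \min_{\pm}\Big|W\pm\frac{ic}{t}\Big|\le\int_0^t\Big|W-\frac{\zeta s}{t}\Big|\,df'(s)\Big\}.
\end{equation}
If $c=0$ and $\omega_1\vartheta+\omega_2<1$, the bounds $\hat q$ and $\hat\rho$ of \cite{G} compare with $q$ and $\rho$ as follows.
\begin{itemize}
\item[(a)] If $\omega_1=1+\omega_2$, then $q=\hat q$ on $(0,\nu)$ and $\rho=\hat\rho$.
\item[(b)] If $\omega_1\ne1+\omega_2$, then $q(t)<\hat q(t)$ for all $t\in(0,\nu)$. Also $\rho\ge\hat\rho$, with strict inequality whenever $\hat\rho<\nu$.
\item[(c)] If $\vartheta,\omega_2>0$ and $\omega_1\le1+\omega_2$, then $q(t)=\omega_1\vartheta+\omega_2+(D+o(1))\eta(t)$ as $t\downarrow0$, where
\[
D:=\Big[(1+\vartheta)^2\omega_1^2-\frac{\vartheta\omega_1}{\omega_2}\big(1-(\omega_1-\omega_2)^2\big)\Big]^{1/2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mu_t$ be the measure on $[0,1]$ with $\mu_t([\sigma,\tau])=f'(\tau t)-f'(\sigma t)$. It has no atoms, its mass is $g=f'(t)+1\in(0,1)$, and
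\[
\int_0^1\tau\,d\mu_t=f'(t)-f(t)/t=(1-g)\eta(t)>0.
\]
This gives the formula for $\eta=\eta(t)$. The integral in \eqref{eq:W} is $I:=\int_0^1|\zeta\tau-W|\,d\mu_t$, and $0<I\le g|W|+(1-g)\eta$. In particular, the feasible set in \eqref{eq:W} is compact.

Each $a\in\cA_t$ has bounded variation, with $|da|\le|a(0)|\mu_t$, $\int da=1-a(0)$ and $\int\tau\,da=N(a)$. For $c_2=\pm c/t$, it follows that
\begin{equation}\label{eq:equiv}
W=\zeta N(a)+ic_2a(0)\quad\Longleftrightarrow\quad\int_0^1(\zeta\tau-W)\,da(\tau)=(W-ic_2)a(0).
\end{equation}
So every $W$ of this form satisfies $|W-ic_2|\le I$. Conversely, if $|W-ic_2|\le I$, put
\[
\tilde a(\tau):=1+\frac{W-ic_2}{I}\int_0^\tau\frac{|\zeta\sigma-W|}{\zeta\sigma-W}\,d\mu_t(\sigma).
\]
Then $|\tilde a(1)|\ge1-g$, and $a:=\tilde a/\tilde a(1)$ belongs to $\cA_t$ and satisfies the second equation in \eqref{eq:equiv}. Since $\Lambda_t(a,\zeta)$ is the larger of the two values of $\re(\zeta N(a)+ic_2a(0))$, we obtain \eqref{eq:W}.

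From now on $c=0$. By \eqref{eq:explicit}, $q\le\hat q$. As $\hat q$ extends continuously to $[0,\nu)$ with $\hat q(0)<1$, this gives $\rho\ge\hat\rho$. Every feasible $W$ satisfies $|W|\le\eta$, and $W=\eta$ is feasible exactly when $\zeta=-1$. If $\omega_1=1+\omega_2$, the choice $m=\omega_1$ gives $q(t)\ge H(-\eta)\ge\hat q(t)$, which proves (a).

By \eqref{eq:star} and \eqref{eq:W}, $q(t)$ is the supremum of $H(\zeta\re W)$ over feasible pairs $(\zeta,W)$ with $\re W\ge0$. The measure $\mu_t$ depends weakly continuously on $t$. Hence these triples $(t,\zeta,W)$ form a compact set when $t$ ranges over a compact subinterval of $(0,\nu)$. It follows that the supremum is attained and that $q$ is upper semicontinuous.

Suppose that $q(t)=\hat q(t)$, attained at $z=\zeta\re W$ and $m\in\cM$. Then equality holds throughout
\[
|1-m+mz|+\vartheta|m||1-z|\le|1-m|+|m||z|+\vartheta|m|(1+|z|)\le\hat q(t).
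\]
Hence $|m|=\omega_1$, $|1-m|=\omega_2$ and $|z|=\eta$. The last equality forces $W=\eta$ and $z=-\eta$. Equality in the triangle inequality then makes $m-1$ a nonnegative multiple of $m$. As $\re m>0$, the number $m$ is real and $m\ge1$, so $\omega_1=1+\omega_2$. This proves the first part of (b). If also $\hat\rho<\nu$, then $q(\hat\rho)<\hat q(\hat\rho)\le1$. By semicontinuity, $q$ is bounded away from $1$ near $\hat\rho$, and so $\rho>\hat\rho$.

For (c), note that $W=\eta(1-g)/(1+g)$ is feasible for every $\zeta$, because $I\ge(1-g)\eta-gW=W$. Thus $\lambda_t(\zeta)=(1+o(1))\eta$ uniformly in $\zeta$. The maximizers in the definition of $H(0)$ are the points $m$ with $|m|=\omega_1$ and $|1-m|=\omega_2$. The directional derivative of a maximum is the largest of the directional derivatives at the maximizers (Danskin's theorem \cite{Dan}). Taking the maximum over these $m$, we get
\[
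H(z)=H(0)+\max_m\re(D_mz)+o(|z|),\qquad D_m:=m(1-\bar m)/\omega_2-\vartheta\omega_1 .
\]
Finally, $2\re(m(1-\bar m))=1-\omega_1^2-\omega_2^2$ gives $|D_m|=D$, and (c) follows.
\end{proof}

\subsection{Convergence results under H\"older-like conditions}
In this section $c=0$ and $R=\infty$. We first consider the damped inexact Gauss-Newton method, in which $B_k=\omega^{-1}F'(x_k)^*F'(x_k)$ with $0<\omega<1$.

\begin{theorem}\label{th:damp}
In Theorem~\ref{th:main}, let $w(s,t)=K(t^p-s^p)$ with $K>0$ and $0<p\le1$. Let $\omega_1=\omega\in(0,1)$, $\omega_2=1-\omega$ and $0\le\vartheta<1$. Then
\[
K\rho^p\ge\frac{(p+1)\eta_*}{p+(p+1)\eta_*},\qquad \eta_*:=\sqrt{\frac{(1-\omega)(1-\vartheta^2)}{1-\omega+\omega\vartheta^2}}.
\]
Moreover, as $\vartheta\uparrow1$ with $\omega$ fixed,
\[
K\rho^p\sim\frac{p+1}{p}\sqrt{2(1-\omega)(1-\vartheta)},\qquad\text{whereas}\qquad K\hat\rho^{\,p}\sim\frac{p+1}{2p}(1-\vartheta).
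\]
\end{theorem}
\begin{proof}
Here $\cM=\{\omega\}$ and $\eta(t)=pKt^p/[(p+1)(1-Kt^p)]$. The identity
\[
|1-\omega+\omega z|^2+\omega(1-\omega)|1-z|^2=1-\omega+\omega|z|^2
\]
and the Cauchy--Schwarz inequality give
\[
H(z)^2\le\Big(1+\frac{\omega\vartheta^2}{1-\omega}\Big)(1-\omega+\omega|z|^2).
\]
The right-hand side is less than $1$ exactly when $|z|<\eta_*$. Together with \eqref{eq:lam}, this proves the lower bound for $\rho$, which has the stated asymptotic behavior. The statement on $\hat\rho$ follows from $\eta(\hat\rho)=(1-\vartheta)/(1+\vartheta)$.

For the upper bound, define $F:\C\to\C$ by $F(x):=x+iK|x|^px/(p+1)$. Then
\[
F'(se^{i\varphi})\big[(\xi_1+i\xi_2)e^{i\varphi}\big]=e^{i\varphi}\Big[\xi_1+i\xi_2+iKs^p\Big(\xi_1+\frac{i\xi_2}{p+1}\Big)\Big],
\]
so \eqref{eq:hyp} holds on all of $\C$, with $x_*=0$ and $\beta=1$. Put $g=Kt^p$ and $\eta_0=pg/(p+1)$. On the circle $|x|=t$ we have $F'(x)^{-1}F(x)=(1-n)x$, where $n=n_1+in_2$ is given by
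\[
n_2=\frac{\eta_0}{1+g^2/(p+1)},\qquad n_1=\frac{g\,n_2}{p+1}.
\]
Fix $C>1$ and choose $t$ so that $\eta_0^2=2C(1-\omega)(1-\vartheta)$. Taylor expansion gives
\begin{align*}
H(n)&=1-\omega(1-\vartheta)(1-n_1)+\frac{\omega\eta_0^2}{2}\Big(\frac{\omega}{1-\omega}+\vartheta\Big)+O(\eta_0^4)\\
&=1+\omega(C-1)(1-\vartheta)+O((1-\vartheta)^2).
\end{align*}
So $|1-\omega(1-n)|<1<H(n)$ for $\vartheta$ near $1$. By continuity, there is $\xi$ with $|\xi|\le1$ and $|1-\omega(1+\vartheta\xi)(1-n)|=1$. Lemma~\ref{lem:adm} then gives a sequence of admissible steps that stays on the circle $|x|=t$ forever. Hence $\rho\le t$, and it remains to let $C\downarrow1$.
\end{proof}

\begin{remark}
In particular, $\rho/\hat\rho$ is unbounded. For $p=1$, $\omega=0.6$ and $\vartheta=0.9$, we have $K\hat\rho=2/21<0.096$ and $K\rho>0.369$.
\end{remark}

When $\omega_1\ge1+\omega_2$, as for the exact and inexact Gauss-Newton methods, the optimal radius has a closed form, even with a center condition.

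\begin{theorem}\label{th:center}
Let $F$, $x_*$, $\beta$, $\kappa$ be as in Theorem~\ref{th:main}, with $F(x_*)=0$. In place of \eqref{eq:hyp}, suppose that for some $0<p\le1$ and $0<K_0\le K$,
\begin{gather*}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le K(1-\tau^p)\|x-x_*\|^p,\\
\beta\|F'(x)-F'(x_*)\|\le K_0\|x-x_*\|^p,
\end{gather*}
for all $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$. Let $\omega_1\ge1+\omega_2$, $\Theta:=(1+\vartheta)(1+\omega_2)<2$ and
\[
\Gamma:=\frac{p}{p+1}\Big[K-(K-K_0)\Big(\frac{K-K_0}{K+K_0}\Big)^{1/p}\Big].
\]
Then all the conclusions of Theorem~\ref{th:main} hold with
\[
q(t)=\Theta-1+\frac{\Theta\,\Gamma t^p}{1-K_0t^p},\qquad \rho=\Big[\frac{2-\Theta}{\Theta\Gamma+(2-\Theta)K_0}\Big]^{1/p}.
\]
Moreover, some $F:\R\to\R$ satisfying both conditions on all of $\R$, with $x_*=0$, admits the cycle $x_k=(-1)^k\rho$.
\end{theorem}
\begin{proof}
As in Remark~\ref{rem:w}, take $w(s,t)=\min\{K(t^p-s^p),K_0(t^p+s^p)\}$, which satisfies {\bf h1}--{\bf h3}. The two expressions agree at $(s/t)^p=(K-K_0)/(K+K_0)$, and integration gives $\eta(t)=\Gamma t^p/(1-K_0t^p)$. By \eqref{eq:explicit}, $q(t)\le\Theta(1+\eta(t))-1$.

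For the reverse inequality, define
\[
\delta(s):=w(s,t)-K_0t^p=\min\{(K-K_0)t^p-Ks^p,\ K_0s^p\},\qquad 0\le s\le t.
\]
Then $|\delta(s)|\le K_0s^p$ and $|\delta(s')-\delta(s)|\le K|s'^p-s^p|$. So $a(\tau):=(1+\delta(\tau t))/(1-K_0t^p)$ belongs to $\cA_t$, and $N(a)=-\eta(t)$. Hence $\lambda_t(-1)=\eta(t)$, and the choice $m=1+\omega_2$ gives $q(t)\ge\Theta(1+\eta(t))-1$. Solving $q(\rho)=1$ yields the formula for $\rho$.

Finally, take $t=\rho$ and let $F$ be the odd function with $F'(x)=1+\delta(\min\{|x|,\rho\})$. It satisfies both conditions, and $F(x)/F'(x)=(1+\eta(\rho))x=2x/\Theta$ at $x=\pm\rho$. The step $-\Theta F(x)/F'(x)=-2x$ is admissible, by the construction in Lemma~\ref{lem:adm} with the real numbers $m=1+\omega_2$ and $\xi=1$.
\end{proof}

\begin{remark}
For the Newton and Gauss-Newton methods with $p=1$, we have $\Theta=1$ and
\[
\rho=\frac{2(K+K_0)}{K_0(5K+K_0)}.
\]
If $K_0=K$, this is the classical radius $2/(3K)$, and the cycle is the one used in \cite{F,G2,W}. If $K_0<K$, it is strictly larger than the center-majorant radius $2/(2K_0+K)$ (see \cite{AAM,A04}), since $(K+K_0)(K+2K_0)-K_0(5K+K_0)=(K-K_0)^2$. It is also strictly larger than the radius $2/(5K_0)$ given by the center condition alone (cf.\ \cite{WL}).
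\end{remark}

\section{Final remarks}\label{sec:fin}
Under {\bf h3}, Theorem~\ref{th:main} gives the exact one-step error of the inexact Gauss-Newton like methods. It also gives the largest ball on which the majorant condition, assumed on that ball, guarantees convergence. The failure in (iii) is not merely a matter of leaving the domain. Taking $R=\kappa_1$ and modifying the function of Lemma~\ref{lem:real} near $x_1$, we can make $x_1$ a second regular zero, at which the iteration stops.

Two questions are not settled here. First, if \eqref{eq:hyp} is known on a much larger ball, an iterate that moves away from $x_*$ might later return. In that situation we have shown only that $\rho$ remains optimal in Theorem~\ref{th:center} and asymptotically optimal in Theorem~\ref{th:damp}. Second, our general examples are strictly overdetermined, and their operators $B_k$ need not be self-adjoint. Smaller bounds may hold for square systems or for self-adjoint $B_k$.

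\end{document}
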